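# Solver Drift: How Local Computation Changes the Solution Found by Inexact Douglas–Rachford Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods with a relative error test, such as iFedDR, converge whatever solver the clients use to pass the test. When the problem has many solutions, the solver may still decide which one is reached. We determine the worst-case size of this *solver drift* up to universal constants. Let $\sigma$ be the error tolerance and $D$ the initial distance to the fixed points. For monotone inclusions and minimax problems the drift is $\Theta(\sqrt\sigma)D$, and two plain local gradient steps attain this order in dimension three. For $L$-smooth convex minimization with proximal stepsize $\gamma\ge 1/L$ it is $\Theta(\min\{\sqrt\sigma,\ \sigma\sqrt{\gamma L+\log(1/\sigma)}\})D$. The square root is caused by the adaptive server stepsize: freezing it gives drift $O(\sigma)D$ on every problem. Without error correction the drift is unbounded. As a byproduct, the limit of the classical proximal point algorithm is Hölder continuous in its stepsize, with sharp worst-case exponent $1/2$.

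## 1 Introduction

In proximal methods for federated learning, each client solves a regularized local problem in every round. These problems are solved approximately, so the method must say which approximations are acceptable.

FedDR (Tran Dinh et al., 2021) applies Douglas–Rachford splitting (DRS) and prescribes a summable sequence of errors. The iFedDR method (Anonymous, n.d.) replaces this schedule by a relative error test with a constant tolerance $\sigma$. The server compensates for the errors with a correction step and an adaptive stepsize, following Solodov & Svaiter (1999a). Any local solver that passes the test then gives convergence to a solution.

Overparameterized models and games often have many solutions, and these need not be equally useful. Summable errors come with a guarantee on this point: by nonexpansiveness, they move the limit by at most a multiple of their sum. A relative test only makes the errors square summable, and this argument is lost. We therefore ask:

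*How far can the local solvers move the solution that iFedDR returns?*

We call the distance between this solution and the one found by exact DRS the *solver drift*. Our contributions are the following.

- We bound the drift by $\sqrt{\sigma/(1-\sigma)}\,D$ for every monotone problem. The bound is independent of the number of rounds, the dimension, the number of clients and the Lipschitz constants. An ordinary local solver attains its order on a smooth minimax problem.
- For convex minimization we find the sharp joint dependence on $\sigma$ and $\gamma L$, including a logarithmic term that cannot be removed.
- We separate the two ingredients of the server update. The correction step keeps the drift bounded, while the adaptive stepsize raises it from order $\sigma$ to order $\sqrt\sigma$.

### 1.1 Comparison with existing stability guarantees

Work on relative errors establishes convergence and rates for proximal point methods (Solodov & Svaiter, 1999a;b), splitting methods (Eckstein & Yao, 2018; Alves et al., 2024; Marcavillaca & Roldán, 2026) and federated methods (Dai et al., 2026). We know of no earlier bound on the displacement of the limit that vanishes with $\sigma$ uniformly over monotone problems. One can instead force convergence to the projection of the starting point (Solodov & Svaiter, 2000), but this changes both the algorithm and the selected solution.

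Kobayashi (1975) compares proximal sequences with different stepsizes, with a bound that grows with the horizon. Nochetto et al. (2000) compare them with a gradient flow uniformly in time. That estimate does not vanish when two stepsize sequences approach each other.

Closest in aim is the theory of reproducibility of Ahn et al. (2022) and Zhang et al. (2023). Their bounds for inexact gradients concern absolute errors and grow as the target accuracy tends to zero. Ours concern relative errors and hold in the limit. Table 1 gives an overview.

**Table 1:** Worst-case drift divided by $D$ under the relative error test, for $\gamma L\ge1$.

| Server update | Minimization | Minimax and monotone | Reference |
|---|---|---|---|
| FedDR (no correction) | $\infty$ | $\infty$ | Proposition 3.4 |
| iFedDR | $\Theta(\min\{\sqrt\sigma,\sigma\sqrt{\gamma L+\log(1/\sigma)}\})$ | $\Theta(\sqrt\sigma)$ | Theorem 3.2 |
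| iFedDR with $\alpha_k=1$, $\sigma<\frac12$ | $\le\sigma/\sqrt{1-2\sigma}$ | $\le\sigma/\sqrt{1-2\sigma}$ | Proposition 3.4 |

## 2 Problem setup & preliminaries

We seek $x\in\mathbb R^n$ with
$$0\in \tfrac1N\textstyle\sum_{i=1}^N F_i(x)+G(x).\tag{2.1}$$

**Assumption I.** Each $F_i$ is monotone and $L$-Lipschitz, $G$ is maximally monotone, and (2.1) has a solution.

**Example 2.1** (Minimization). $F_i=\nabla f_i$ and $G=\partial g$, where $f_i$ is convex and $g$ is proper, lsc and convex.

**Example 2.2** (Minimax). $F_i=(\nabla_1f_i,-\nabla_2f_i)$, where $f_i$ is convex in its first block of variables and concave in the second. The operator $G$ is the subdifferential of a block-separable convex function.

We equip $(\mathbb R^n)^N$ with the inner product $\frac1N\sum_i\langle x_i,x_i'\rangle$ and identify $p\in\mathbb R^n$ isometrically with $(p,\dots,p)$. For $\gamma>0$ put
$$Fx=(F_1(x_1),\dots,F_N(x_N)),\qquad Px=(\mathrm{id}+\gamma G)^{-1}\big(\tfrac1N\textstyle\sum_i x_i\big).$$

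We study iFedDR with its default relaxation $\lambda=1$. Given the state $s^k$, the clients reply with $\bar x^k\approx(\mathrm{id}+\gamma F)^{-1}s^k$. The server forms
$$\hat p^k=P(\bar x^k-\gamma F\bar x^k),\quad v^k=\bar x^k-\hat p^k,\quad y^k=\hat p^k+\gamma F\bar x^k,\quad \varepsilon^k=s^k-\bar x^k-\gamma F\bar x^k.\tag{2.2}$$
For a tolerance $\sigma\in(0,1)$, it accepts the reply if
$$\|\varepsilon^k\|\le\sigma\max\{\|v^k\|,\|s^k-y^k\|\},\tag{2.3}$$
and the state becomes
$$s^{k+1}=s^k-\alpha_kv^k,\qquad \alpha_k=\langle v^k,s^k-y^k\rangle/\|v^k\|^2.\tag{2.4}$$
If $v^k=0$, the test forces $\varepsilon^k=0$, and we set $\alpha_k=1$.

Test (2.3) is that of Algorithms II and III in Anonymous (n.d.). Algorithm I there divides the second entry of the maximum by $\gamma$, which is at least as strict when $\gamma\ge1$. Our lower bounds use only the first entry, so they apply to both versions.

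A *run* is any sequence generated by accepted replies. The *exact run*, with $\varepsilon^k\equiv0$, is DRS. We denote its states by $z^k$, with $z^0=s^0$, and set
$$\Lambda_m=\sum_{k<m}\|z^{k+1}-z^k\|,\qquad D=\min\{\|s^0-x^\star-\gamma Fx^\star\| : x^\star\text{ solves (2.1)}\}.$$
The letters $c,C$ denote positive universal constants, which may change between occurrences. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal too.

## 3 The solver drift of iFedDR

In every run, $\hat p^k$ converges to a solution $\hat p^\infty$ (see Section 4). Let $p^{\rm DR}$ be the solution found by the exact run. The *solver drift* of a run is $\|\hat p^\infty-p^{\rm DR}\|$.

**Theorem 3.1.** *Under Assumption I, the drift of every run is at most*

*(i) $\sqrt{\sigma/(1-\sigma)}\;D$;*

*(ii) $C\sigma\,(D+\Lambda_{\lceil1/\sigma\rceil})$;*

*(iii) $C\sigma\sqrt{1+\gamma L+\log(1/\sigma)}\;D$, in the setting of Example 2.1.*

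The *worst-case drift* of a problem class is the supremum of drift$/D$ over its problems (with any $n$ and $N$), all starting points with $D>0$, and all runs.

**Theorem 3.2** (Sharp orders). *Let $\sigma\in(0,1)$ and $\gamma L\ge1$. The worst-case drift is*

*(i) $\Theta(\sqrt\sigma)$ for monotone inclusions, and also for minimax problems;*

*(ii) $\Theta\big(\min\{\sqrt\sigma,\ \sigma\sqrt{\gamma L+\log(1/\sigma)}\}\big)$ for minimization.*

**Remark 3.3.** *(i) Reachable solutions:* The exact run is a run, so the same orders describe the diameter of the set of solutions that the clients can reach. *(ii) Ordinary solvers:* The minimax lower bound uses identical clients that take two gradient steps per round and are never asked to refine. *(iii) A cost of large $\gamma$:* In minimization the worst-case drift grows with $\gamma$, and it reaches the minimax level at $\gamma L\approx1/\sigma$. *(iv) Individual problems:* Theorem 3.1(ii) involves only the exact run. If that run has finite length, the drift is at most linear in $\sigma$, with a problem-dependent constant.

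**Other server updates.** The next result isolates the roles of the stepsize and the correction.

**Proposition 3.4.**

*(i) Let $\sigma<1/2$ and replace $\alpha_k$ by $1$ in (2.4). Every run converges to a solution, and both the drift and $\sup_k\|s^k-z^k\|$ are at most $\sigma D/\sqrt{1-2\sigma}$. No drift bound that is independent of $L$ can be smaller than $\sigma D/(1-\sigma)$.*

*(ii) Keep the test (2.3), but use the FedDR update $s^{k+1}=s^k-\bar x^k+P(2\bar x^k-s^k)$. For every $\sigma>0$ the worst-case drift is infinite, already for convex quadratics with $\gamma L\le1$.*

## 4 iFedDR through the inexact proximal point algorithm

Following Eckstein & Bertsekas (1992), let $T$ be the operator whose graph consists of all pairs $(y,v)$ given by (2.2) as $\bar x$ varies. Write $\Delta$ for differences between two replies. Since $P$ is firmly nonexpansive,
$$\langle\Delta v,\Delta y\rangle=\gamma\langle\Delta\bar x,\Delta F\bar x\rangle+\langle\Delta\hat p,\Delta(\bar x-\gamma F\bar x)-\Delta\hat p\rangle\ge\gamma\langle\Delta\bar x,\Delta F\bar x\rangle\ge0.\tag{4.1}$$
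The sum $y+v=\bar x+\gamma F\bar x$ takes every value, so $T$ is maximally monotone. Its zeros are the points $x^\star+\gamma Fx^\star$, and hence $D=\operatorname{dist}(s^0,\operatorname{zer}T)$.

A run is thus a sequence satisfying (2.3) and (2.4) with
$$v^k\in Ty^k,\qquad \varepsilon^k=s^k-y^k-v^k.$$
This description makes sense for any maximally monotone $T$ with a zero on a Euclidean space. Lemma 4.1 and Theorems 5.1 and 5.2 hold in that generality.

Put $J=(\mathrm{id}+T)^{-1}$, so that $z^{k+1}=Jz^k$, and let $\eta=\sigma/(1-\sigma)$. The vector
$$d^k:=s^{k+1}-y^k=\varepsilon^k-(\alpha_k-1)v^k$$
is the component of $\varepsilon^k$ orthogonal to $v^k$. The following facts go back to Solodov & Svaiter (1999a).

**Lemma 4.1.** *Every run satisfies*
$$\alpha_k\|v^k\|^2\ge(1-\sigma)\|s^k-y^k\|^2,\qquad 1-\sigma\le\alpha_k\le\tfrac1{1-\sigma},\qquad\|\varepsilon^k\|\le\eta\alpha_k\|v^k\|,\tag{4.2}$$
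*and, for every $s^\star\in\operatorname{zer}T$,*
$$\|s^{k+1}-s^\star\|^2=\|s^k-s^\star\|^2-\alpha_k^2\|v^k\|^2-2\alpha_k\langle v^k,y^k-s^\star\rangle.\tag{4.3}$$
*In particular, $\sum_k\alpha_k^2\|v^k\|^2\le D^2$ and $s^k$ converges to some $s^\infty\in\operatorname{zer}T$.*

It follows that $\hat p^k=(\mathrm{id}+\gamma F)^{-1}(s^k-\varepsilon^k)-v^k$ converges to the solution $(\mathrm{id}+\gamma F)^{-1}s^\infty$. Resolvents are nonexpansive, so
$$\|\hat p^\infty-p^{\rm DR}\|\le\|s^\infty-z^\infty\|\le2D.\tag{4.4}$$

## 5 Stability analysis

With $\alpha_k=1$, the correction step makes errors add in squares: $\|s^k-z^k\|^2$ grows by at most $\|\varepsilon^k\|^2$ per round. The adaptive stepsize breaks this, because the run advances by $\sum_{j<k}\alpha_j$ units of time while the exact run advances by $k$. We therefore compare $s^k$ with the whole exact orbit.

**Theorem 5.1** (Invariant sets are almost invariant). *Let $S$ be closed, with $s^0\in S$ and $J(S)\subseteq S$. Every run satisfies $\operatorname{dist}^2(s^k,S)\le\eta D^2$ for all $k$. Consequently $\|s^\infty-z^\infty\|\le\sqrt\eta\,D$.*

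A finer bound comes from following the polygon through the exact iterates at the run's own speed. Once the two clocks differ by a full step, further disagreement costs little.

**Theorem 5.2** (Drift and length). *Every run satisfies $\|s^\infty-z^\infty\|\le C\sigma(D+\Lambda_{\lceil1/\sigma\rceil})$.*

In general $\Lambda_m\le\sqrt m\,D$, by Lemma 4.1. For minimization the orbit is much shorter, with no restriction on $\gamma$.

**Theorem 5.3** (Length of DRS). *In the setting of Example 2.1, $\Lambda_m^2\le10\,(6+8\gamma L+\log m)\,D^2$ for all $m\ge1$.*

Together with (4.4), these three results prove Theorem 3.1.

**The exact proximal point algorithm.** An exact proximal step of size $h\in[1-\sigma,1/(1-\sigma)]$ is an accepted step with $\varepsilon^k=(h-1)v^k$ and $\alpha_k=h$. Taking $\sigma=\delta/(1+\delta)$ gives the following upper bounds. For the second, apply Theorem 5.3 with $N=1$, $f_1=0$ and $\gamma=1$.

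**Corollary 5.4.** *Let $\delta\in(0,1]$. Run the proximal point algorithm for $T$ twice from the same point, once with unit stepsizes and once with stepsizes in $[1/(1+\delta),1+\delta]$. The limits differ by at most $\sqrt\delta\,D$. If $T$ is the subdifferential of a convex function, they differ by at most $C\delta\sqrt{1+\log(1/\delta)}\,D$.*

*For small $\delta$ both orders are attained, the first in $\mathbb R^3$ with the constant stepsize $1+\delta$.*

The examples for the last claim are given in Appendix C.

## 6 Lower bounds

By rescaling the operators we may take $\gamma=1$. All examples have $G=0$.

The first construction uses aliasing. The exact iterates move along a slow spiral in steps of length about $\sqrt\sigma$. After about $1/\sigma$ rounds, a slightly biased stepsize puts the run a fraction of a step out of phase. We place small bumps at the exact iterates, and these push a third coordinate along the solution set. The exact run hits every bump and the inexact run misses them all.

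**Theorem 6.1.** *There are universal constants $\sigma_0,L_0>0$ such that the following hold for $\sigma\le\sigma_0$.*

*(i) There is a minimax problem on $\mathbb R^3$ with identical clients and $L\le1$ with this property. If the clients take two unit gradient steps $x\mapsto s_i^k-F_i(x)$ from $s_i^k$ in every round, then all replies are accepted and the drift is at least $c\sqrt\sigma\,D$.*

*(ii) For every $L\ge L_0$ there is an $L$-smooth minimization problem on $\mathbb R^3$ with two clients, and a run with drift at least $c\min\{\sqrt\sigma,\sigma\sqrt L\}D$.*

The second construction accumulates stepsize errors over $\log(1/\sigma)$ time scales. Between scales, the difference of the two runs is turned slowly so that it stays aligned with the motion.

**Theorem 6.2.** *For all sufficiently small $\sigma$ there is a $1$-smooth minimization problem with identical clients, in dimension $O(\log(1/\sigma))$, and a run with drift at least $c\sigma\sqrt{\log(1/\sigma)}\,D$. The run consists of exact proximal steps of sizes $1$ and $1+\sigma$.*

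*Proof of Theorem 3.2.* The upper bounds are Theorem 3.1 and (4.4). For small $\sigma$, the lower bound in (i) is Theorem 6.1(i). For (ii), take the larger of the bounds in Theorems 6.1(ii) and 6.2; the latter suffices when $1\le L\le L_0$. The worst-case drift is nondecreasing in $\sigma$, which covers the remaining tolerances. □

## 7 Conclusion

A relative error test limits the influence of the local solvers on the final solution, and we have found the worst-case order of that influence. For small tolerances, freezing the server stepsize reduces it to $\sigma+O(\sigma^2)$ with no additional work per round. We have treated only the default relaxation $\lambda=1$, and the constants in Theorem 3.2 are not optimized. It would be interesting to know how many bounded derivatives of $F_i$ suffice to rule out aliasing.

## References

K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir. Reproducibility in optimization: Theoretical framework and limits. *NeurIPS*, 2022.

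M. M. Alves, D. A. Lorenz, and E. Naldi. A general framework for inexact splitting algorithms with relative errors and applications to Chambolle–Pock and Davis–Yin methods. arXiv:2407.05893, 2024.

Anonymous. iFedDR: Auto-tuning local computation with inexact Douglas-Rachford splitting in federated learning. Manuscript, n.d.

R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter. ε-enlargements of maximal monotone operators: Theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*. Kluwer, 1999.

S. Dai, J. Pan, and M. Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.

J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 55, 1992.

J. Eckstein and W. Yao. Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM. *Math. Program.*, 170, 2018.

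G. Gu and J. Yang. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. *SIAM J. Optim.*, 30, 2020.

C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 22, 2021.

H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57, 2004.

Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan*, 27, 1975.

R. T. Marcavillaca and F. Roldán. Inexact warped resolvent iterations. arXiv:2606.15426, 2026.

R. H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, 53, 2000.

P. Patrinos, L. Stella, and A. Bemporad. Douglas–Rachford splitting: Complexity estimates and accelerated variants. *IEEE CDC*, 2014.

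M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *J. Convex Anal.*, 6, 1999a.

M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 7, 1999b.

M. V. Solodov and B. F. Svaiter. Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Program.*, 87, 2000.

J. E. Spingarn. Partial inverse of a monotone operator. *Appl. Math. Optim.*, 10, 1983.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161, 2017.

Q. Tran Dinh, N. H. Pham, D. Phan, and L. Nguyen. FedDR: Randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization. *NeurIPS*, 2021.

L. Zhang, J. Yang, A. Karbasi, and N. He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. *NeurIPS*, 2023.

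# Appendix

## A Related works

Several ingredients of the proofs come from earlier work.

- The update with $\alpha_k=1$ is the extragradient step of Solodov & Svaiter (1999b).
- The convex combinations in Theorem 5.1 are in the spirit of Kobayashi (1975).
- Theorem 5.2 uses polygonal interpolation as in Nochetto et al. (2000), and the averaging identity behind the transportation formula of Burachik et al. (1999).
- Theorem 5.3 uses the Douglas–Rachford envelope of Patrinos et al. (2014).
- Slow spirals are the worst case for the proximal point residual (Gu & Yang, 2020). Our passage from minimax to minimization is a partial inverse (Spingarn, 1983).
- Long paths from geometric spectra appear in Gupta et al. (2021). Turning a vector by many small contractions is the mechanism of Hundal (2004).

## B Proofs of the upper bounds

Write $u^j=z^j-z^{j+1}\in Tz^{j+1}$ and $\nu_j=\|u^j\|^2$. Then
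$$\nu_j-\nu_{j+1}=\|u^j-u^{j+1}\|^2+2\langle u^j-u^{j+1},u^{j+1}\rangle.\tag{B.1}$$
The inner product is nonnegative by monotonicity, so $\nu_j$ is nonincreasing. We omit the index $k$ when discussing a single step.

**Proof of Lemma 4.1.** Let $M=\max\{\|v\|,\|s-y\|\}$. Expanding $\langle v,s-y\rangle$ around the longer of the two vectors gives
$$(1-\sigma)M^2\le\alpha\|v\|^2\le M\|v\|.$$
This implies (4.2). Identity (4.3) follows from $\langle v,s^+-y\rangle=0$, and its last inner product is nonnegative. Hence $s^k$ is bounded, $v^k\to0$ and $s^k-y^k\to0$. Every cluster point is a zero because the graph of $T$ is closed. By (4.3) the whole sequence converges. □

**Proof of Theorem 5.1.** For any point $z$, let $\Delta=v-(z-Jz)$. Since $y-Jz=s-z-\varepsilon-\Delta$, monotonicity gives
$$\langle\Delta,s-z\rangle\ge\|\Delta\|^2+\langle\Delta,\varepsilon\rangle,\tag{B.2}$$
and therefore
$$\|s-v-Jz\|^2=\|s-z-\Delta\|^2\le\|s-z\|^2+\|\varepsilon\|^2-\|\Delta+\varepsilon\|^2.\tag{B.3}$$

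Let $\rho,\rho_+$ be the distances of $s,s^+$ to $S$, and choose $z\in S$ nearest to $s$. We claim that
$$\rho_+^2\le\rho^2+\eta\alpha^2\|v\|^2.\tag{B.4}$$
We may assume $v\ne0$.

*Case 1: $\alpha\ge1$.* The point $s-v$ lies on the segment $[s,s^+]$, and
$$\|s^+-Jz\|^2+(\alpha-1)\|s-Jz\|^2=\alpha\|s-v-Jz\|^2+\alpha(\alpha-1)\|v\|^2.$$
The left side is at least $\rho_+^2+(\alpha-1)\rho^2$, because $Jz\in S$. By (B.3) and (4.2),
$$\rho_+^2-\rho^2\le\alpha\|\varepsilon\|^2+\alpha(\alpha-1)\|v\|^2=\alpha\big(\|s-y\|^2-\alpha\|v\|^2\big)\le\eta\alpha^2\|v\|^2.$$

*Case 2: $\alpha<1$.* Both $z$ and $Jz$ belong to $S$. Using (B.2) and $d=\varepsilon+(1-\alpha)v$,
$$\begin{aligned}\rho_+^2&\le\alpha\|s^+-Jz\|^2+(1-\alpha)\|s^+-z\|^2\\&=\|s-z-\alpha\Delta\|^2+\alpha(1-\alpha)\|v-\Delta\|^2\\&\le\rho^2-\alpha\|\Delta\|^2-2\alpha\langle\Delta,d\rangle+\alpha(1-\alpha)\|v\|^2\\&\le\rho^2+\alpha(t+b)\|v\|^2,\end{aligned}$$
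where $t=\|d\|^2/\|v\|^2$ and $b=1-\alpha\le\sigma$. The test implies $b^2+t\le\sigma^2(1+t)$, so
$$(1-\sigma)t\le(\sigma^2-b^2)/(1+\sigma)\le\sigma-b.$$
Thus $t+b\le\eta\alpha$, which proves (B.4).

Summing (B.4) with Lemma 4.1 gives the first assertion. For the second, let $S$ be the closure of the exact orbit. Since $s^\infty$ is a fixed point of $J$, the distances $\|z^j-s^\infty\|$ are nonincreasing. Hence $\operatorname{dist}(s^\infty,S)=\|s^\infty-z^\infty\|$. □

**Proof of Theorem 5.2.** Since $\|s^\infty-z^\infty\|\le2D$, we may assume $\sigma\le1/2$. Then $\eta\le2\sigma$ and $\alpha_k\in[1/2,2]$. Put $m=\lceil1/\sigma\rceil$.

*The first $m$ steps.* We have $y=J(s-\varepsilon)$ and $v=(\mathrm{id}-J)(s-\varepsilon)$. So both $v$ and $s-y$ lie within $\|\varepsilon\|$ of $s-Js$, and the test yields $\|\varepsilon\|\le\eta\|s-Js\|$. Hence
$$\|s^+-Js\|\le\|d\|+\|\varepsilon\|\le4\sigma\|s-Js\|.$$
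Nonexpansiveness of $J$ and $\mathrm{id}-J$ gives
$$\|s^{k+1}-z^{k+1}\|\le(1+4\sigma)\|s^k-z^k\|+4\sigma\|u^k\|.$$
Therefore
$$\|s^m-z^m\|\le4e^4\sigma\Lambda_m.\tag{B.5}$$

*The remaining steps.* Let $Z(t)$ be the piecewise linear curve with $Z(j)=z^j$. Set $t_m=m$, $t_{k+1}=t_k+\alpha_k$ and $r^k=s^k-Z(t_k)$.

Fix $k\ge m$ and put $j=\lfloor t_k\rfloor$. Let $\pi_i$ be the fraction of $[t_k,t_{k+1}]$ that lies in $[i,i+1)$. Only $i\in\{j,j+1,j+2\}$ can occur. Define
$$\bar u=\sum_i\pi_iu^i,\qquad\bar z=\sum_i\pi_iz^{i+1},\qquad b=\bar z-Z(t_{k+1}).$$
Then $r^{k+1}=r^k-\alpha(v-\bar u)$ and $y-\bar z=r^{k+1}-d-b$.

Averaging the inequalities $\langle v-u^i,y-z^{i+1}\rangle\ge0$ gives $\langle v-\bar u,y-\bar z\rangle\ge-Q$, where
$$Q=\sum_{i<l}\pi_i\pi_l\,Q_{il},\qquad Q_{il}=\langle u^i-u^l,z^{i+1}-z^{l+1}\rangle.$$
Completing the square, we obtain
$$\begin{aligned}\|r^{k+1}\|^2&=\|r^k\|^2-2\alpha\langle v-\bar u,r^{k+1}\rangle-\alpha^2\|v-\bar u\|^2\\&\le\|r^k\|^2+\|d+b\|^2+2\alpha Q.\end{aligned}\tag{B.6}$$

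We first bound $Q$. By (B.1), $Q_{i,i+1}\le(\nu_i-\nu_{i+1})/2$. With $a=u^j-u^{j+1}$ and $a'=u^{j+1}-u^{j+2}$,
$$Q_{j,j+2}=\nu_j-\nu_{j+2}-\|a\|^2-\langle a,a'\rangle\le\nu_j-\nu_{j+2}+\tfrac14\|a'\|^2\le\tfrac54(\nu_j-\nu_{j+2}).$$
As $\sum_{i<l}\pi_i\pi_l\le1/2$, we get $Q\le\nu_j-\nu_{j+2}$.

To bound $b$, use $Z(t)=\int_{t-1}^tz^{\lfloor\tau\rfloor+1}\,d\tau$ to write, with an oriented integral,
$$\alpha b=\int_{t_k}^{t_{k+1}-1}\big(z^{\lfloor\tau\rfloor+1}-Z(t_{k+1})\big)\,d\tau.$$
The times $\lfloor\tau\rfloor+1$ and $t_{k+1}$ are at least $j$ and differ by at most $2$. After time $j$ the speed of $Z$ is at most $\sqrt{\nu_j}$. Thus
$$\|b\|\le2\sqrt{\nu_j}\,|\alpha-1|/\alpha\le4\sigma\sqrt{\nu_j}.$$

Each integer equals $\lfloor t_k\rfloor$ for at most two values of $k$. Also, Lemma 4.1 gives $\sum_j\nu_j\le D^2$ and $\sum_k\|d^k\|^2\le4\sigma^2D^2$. Summing (B.6) yields
$$\|s^\infty-z^\infty\|^2\le\|s^m-z^m\|^2+72\sigma^2D^2+16\nu_m.$$
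The claim follows from (B.5) and $\sqrt{\nu_m}\le\Lambda_m/m\le\sigma\Lambda_m$. □

**Proof of Theorem 5.3.** Let $\ell=\gamma L$ and $\phi(x)=\frac\gamma N\sum_if_i(x_i)$. Let $h$ equal $\gamma g$ on consensus vectors and $+\infty$ elsewhere. Then $\nabla\phi=\gamma F$ and $P=\operatorname{prox}_h$.

Denote the exact replies by $x^k$, and put $a^k=\nabla\phi(x^k)$ and $p^k=P(x^k-a^k)$. Thus
$$u^k=x^k-p^k,\qquad u^k-a^k\in\partial h(p^k),\qquad z^{k+1}=p^k+a^k=x^{k+1}+a^{k+1}.$$
Let $z^\star=x^\star+a^\star$ be the zero of $T$ nearest to $z^0$, and set $\Gamma_k=\langle u^k,z^{k+1}-z^\star\rangle\ge0$. By (4.3), $\sum_k\Gamma_k\le D^2/2$. Cocoercivity of $\nabla\phi$, together with (4.1) and (B.1), gives
$$\|a^k-a^\star\|^2\le\ell\Gamma_k,\qquad\|a^{k+1}-a^k\|^2\le\tfrac\ell2(\nu_k-\nu_{k+1}).\tag{B.7}$$

Consider the envelope
$$E_k=\min_p\big\{\phi(x^k)+\langle a^k,p-x^k\rangle+h(p)+\tfrac12\|p-x^k\|^2\big\},$$
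whose minimizer is $p^k$. It is a continuous function of $x^k$, so it converges to the optimal value $E_\infty=\phi(x^\star)+h(x^\star)$. Inserting $p=p^k$ in $E_{k+1}$, and using convexity of $\phi$ and (B.7),
$$\begin{aligned}E_{k+1}&\le E_k-\tfrac12\nu_k-\langle a^{k+1}-a^k,u^k\rangle+\tfrac12\|a^{k+1}-a^k\|^2\\&\le E_k-\tfrac14\nu_k+\tfrac{3\ell}4(\nu_k-\nu_{k+1}).\end{aligned}$$
The subgradient inequalities at $x^k$ and $p^k$ give
$$\begin{aligned}E_k-E_\infty&\le\langle u^k,p^k-x^\star\rangle+\tfrac12\nu_k\\&=\Gamma_k-\langle u^k,a^k-a^\star\rangle+\tfrac12\nu_k\le2\Gamma_k+(\tfrac12+\tfrac\ell4)\nu_k.\end{aligned}$$
Combining the two estimates, with $K=2+4\ell$,
$$\sum_{j\ge k}\nu_j\le8\Gamma_k+K\nu_k.\tag{B.8}$$

Define $S_0=1$, $\theta_k=\min\{1,S_k/(2K)\}$ and $S_{k+1}=S_k+\theta_k$. Multiply (B.8) by $\theta_k$, sum over $k<m$, and add $\sum_j\nu_j\le D^2$. This gives
$$\sum_{k<m}S_k\nu_k\le5D^2+\tfrac12\sum_{k<m}S_k\nu_k,$$
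so the sum is at most $10D^2$.

The weights $S_k$ grow by the factor $1+1/(2K)$ until they reach $2K$, and by $1$ per step afterwards. Hence $\sum_{k<m}1/S_k\le2K+2+\log m$. The Cauchy–Schwarz inequality completes the proof. □

## C Proofs of the lower bounds

Identical clients with identical states and replies behave as a single client. In that case, since $G=0$ and $\gamma=1$, we have $y=\bar x$, $v=F\bar x$ and $T=F$.

**Proof of Theorem 6.1.**

*Step 1: two spirals.* Identify $\mathbb R^2$ with $\mathbb C$ and let $\kappa=\omega^2+i\omega$, with $\omega>0$ small. Then
$$\log(1+\kappa)=i\omega+\tfrac32\omega^2+O(\omega^3).$$
We require that $\arg(1+\kappa)=2\pi/M$ for an integer $M$. By continuity, $\omega^2$ can be chosen in this way in any interval $[t,2t]$ with $t$ small.

For $0<\delta\le\omega^2$ consider
$$\zeta_k=(1+\kappa)^{-k},\qquad\zeta_k'=\zeta_k\exp(-k\beta),\qquad\beta=i\delta\omega(1+O(\omega)).\tag{C.1}$$
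The complex number $\beta$ is specified in Steps 3 and 4. Let $I=\{j:\frac14\le j\omega^2\le\frac12\}$. We claim that, with $\varrho=c\delta/\omega$, every $j\in I$ satisfies
$$|\zeta_j|\ge2\varrho,\qquad|\zeta_j-\zeta_k|\ge2\varrho\ \ (k\ne j),\qquad|\zeta_j-\zeta'_k|\ge2\varrho\ \ (k\ge0).\tag{C.2}$$

Both $\log|\zeta_k|$ and $\log|\zeta_k'|$ equal $-\frac32k\omega^2(1+O(\omega))$. Thus $|\zeta_j|\ge c$. If $k\omega^2\notin[\frac18,\frac58]$, both moduli differ from $|\zeta_j|$ by at least a constant.

For the other $k$, note that all $\zeta_k$ lie on $M$ equally spaced rays. If $\zeta_j$ and $\zeta_k$ lie on different rays, they are at least $c\omega$ apart. If they lie on the same ray, then $|j-k|\ge M$ and their moduli differ by at least $c\omega$.

Finally, the angle between $\zeta'_k$ and $\zeta_k$ lies in $[\delta/(9\omega),2\omega/3]$. So $\zeta'_k$ makes an angle of at least $\delta/(9\omega)$ with every ray. Since $\delta/\omega\le\omega$, this proves (C.2).

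*Step 2: the bumps.* Mollifying the indicator of the $\varrho/2$-neighborhood of $\{\zeta_j:j\in I\}$ gives a smooth $\chi:\mathbb C\to[0,1]$. It equals $1$ near these points, vanishes at distance at least $\varrho$ from them, and satisfies $\|\nabla\chi\|^2+\|\nabla^2\chi\|\le C/\varrho^2$. Choose $W=c\varrho$ so that
$$W^2\big(\|\nabla\chi\|^2+\|\nabla^2\chi\|\big)\le1.$$

Let $H(0)=0$ and $H'(t)=Wt_+^2/(W^2+t_+^2)$. Then $H$ is $C^2$, with $0\le H'\le W$ and $0\le H''\le1$. For $\zeta=a+ib$ and $w\in\mathbb R$, set
$$\psi(\zeta,w)=H(W\chi(\zeta)-w).$$
Its Hessian is $H''\xi\xi^\top+WH'\operatorname{diag}(\nabla^2\chi,0)$, where $\xi=(W\nabla\chi,-1)$. Hence
$$\psi+\tfrac12|\zeta|^2\text{ is convex},\qquad\partial_{bb}\psi\le1,\qquad\|\nabla^2\psi\|\le2.\tag{C.3}$$

In both examples below, wherever $\chi$ is locally constant,
$$T(\zeta,w)=\big(\kappa\zeta,\ -\omega^2H'(W\chi(\zeta)-w)\big).\tag{C.4}$$
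Start from $(\zeta,w)=(1,0)$. The origin is a zero, so $D\le1$. By (C.2) and uniqueness of the resolvent, the exact orbit is $(\zeta_k,w_k)$, where
$$w_k=w_{k-1}+\omega^2H'(W-w_k)\quad(k\in I),\qquad w_k=w_{k-1}\quad(k\notin I).$$
If $w_\infty\le W/2$, each of the at least $1/(5\omega^2)$ indices in $I$ contributes at least $\omega^2W/5$. So in every case
$$w_\infty\ge W/25\ge c\delta/\omega.\tag{C.5}$$
The inexact runs below have states $(\zeta_k',0)$ and converge to the origin. All $F_i$ vanish at both limits, so the drift equals $w_\infty$.

*Step 3: minimax.* Take $\delta=\omega^2\in[\sigma/4,\sigma/2]$ and
$$f=\tfrac{\omega^2}2(a^2-b^2)-\omega ab+\omega^2\psi.$$
By (C.3), $f$ is convex in $(a,w)$ and concave in $b$. Its operator $F=(\partial_af,-\partial_bf,\partial_wf)$ is $O(\omega)$-Lipschitz and satisfies (C.4).

Away from the bumps, two gradient steps from $(\zeta,0)$ keep $w=0$ and produce $(1-\kappa)\zeta$ and then $\bar x=(1-\kappa+\kappa^2)\zeta$. Hence $v=\kappa\bar x$ and $\varepsilon=-\kappa^3\zeta$. As complex numbers,
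$$\varepsilon/v=\omega^2(1+O(\omega)).$$
The reply is therefore accepted, and $\alpha=1+\operatorname{Re}(\varepsilon/v)$ does not depend on $\zeta$. The next state is
$$\zeta-\alpha v=\frac{\zeta}{1+\kappa}\big(1-(\alpha-1)\kappa-\alpha\kappa^4\big)=\frac\zeta{1+\kappa}\big(1-i\omega^3+O(\omega^4)\big).$$
This defines $\beta$ as in (C.1).

In round $k$ the operator is evaluated at $\zeta'_k$ and at two points within $O(\omega^2)$ of $\zeta'_{k+1}$. Since $\varrho=c\omega$, (C.2) shows by induction that all evaluations miss the bumps. Now (C.5) proves (i).

*Step 4: minimization.* Take $\delta=\sigma$, and choose $\omega^2$ between $\max\{\sigma,4/L\}$ and twice that number. Use variables $(a,t,w)$ and put $b=(t-\omega a)/\omega^2$. With $\zeta=a+ib$, define
$$f_1(a,t,w)=\omega^2\big(\tfrac12|\zeta|^2+\psi(\zeta,w)\big),\qquad f_2(a,t,w)=f_1(a,-t,w).$$
By (C.3), both functions are convex and $4\omega^{-2}$-smooth, hence $L$-smooth.

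Both clients start at $(1,0,0)$, and the second mirrors the replies of the first. Exact replies have this symmetry as well. Averaging then sets the second coordinate to zero. For the reply $(a,t,w)$, the first client's components in (2.2) are
$$y=(a,\partial_tf_1,w),\qquad v=(\partial_af_1,t,\partial_wf_1).$$
Where $\chi$ is locally constant, $\partial_tf_1=b$ and $\partial_af_1=\omega^2a-\omega b$. Since $t=\omega a+\omega^2b$, this is again (C.4).

Let $\zeta'_k=(1+(1+\delta)\kappa)^{-k}$, which has the form (C.1) with $\beta=\log(1+\delta\kappa/(1+\kappa))$. The replies with $y^k=(\zeta'_{k+1},0)$ have $\varepsilon^k=\delta v^k$. They are accepted and generate the states $(\zeta'_k,0)$. By (C.5) the drift is at least $c\sigma/\omega$, proving (ii). □

The sequence $\zeta_k'$ of Step 4 is a proximal point orbit with stepsize $1+\delta$. Combining it with the function of Step 3, for $\omega^2\in[\delta,2\delta]$, gives the first example in Corollary 5.4. Theorem 6.2 gives the second.

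**Proof of Theorem 6.2.** We use the interpolation theorem of Taylor et al. (2017). A finite family of triples $(x,q,\varphi)$ consists of points, gradients and values of a $1$-smooth convex function if and only if every ordered pair satisfies
$$\varphi'-\varphi-\langle q,x'-x\rangle-\tfrac12\|q'-q\|^2\ge0.\tag{C.6}$$

*The exact orbit.* Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, with $n\ge5$ to be chosen. Put
$$A=\operatorname{diag}(0,2^{-1},\dots,2^{-n}),\qquad z^0=n^{-1/2}(0,1,\dots,1),\qquad z^k=(I+A)^{-k}z^0,$$
and $f_0(x)=\frac12\langle x,Ax\rangle$. For $1\le i\le n$,
$$\langle Az^k,e_i\rangle\ge2^{-i}\exp(-2)/\sqrt n\qquad\text{whenever }k\le2^{i+1}.\tag{C.7}$$

*The second run.* We prescribe states $s^k=z^k+r^k$ with $r^0=0$, and gradients $Az^k+q^k$ at $s^k$. There are two kinds of steps.

- A *push* sets $r^k=r^{k-1}-\sigma Az^k$ and $q^k=0$. This is a proximal step of size $1+\sigma$.
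- A *turn* by $\theta\in[0,1/3]$ obtains $r^k$ by rotating $r^{k-1}$ through the angle $\theta$ and dividing by $\rho=1+3\theta^2$. It sets $q^k=r^{k-1}-r^k$. This is a proximal step of size $1$.

Both kinds satisfy
$$\langle q^k,r^k\rangle\ge\|q^k\|^2.\tag{C.8}$$
For a turn, this follows from $(\rho-1)(2-\rho)\ge2\theta^2\ge3\rho(1-\cos\theta)$.

For $i=5,\dots,n$, use the steps $2^i<k\le2^{i+1}$ as follows. The first half are equal turns that align $r$ with $-e_i$, and the second half are pushes. After these blocks, use $2^n$ equal turns to align $r$ with $e_0$. All other steps are turns by $0$, and a turn leaves $r=0$ unchanged. Thus $r^k$ equals a fixed vector $r^\infty\in\ker A$ for $k\ge K:=2^{n+2}$.

A group of $m\ge16$ turns has $\theta\le\pi/m$, so it retains at least the fraction $\exp(-3\pi^2/m)$ of the norm. The product of these fractions is at least $\exp(-3\pi^2/8)$. By (C.7), each group of pushes adds at least $c\sigma/\sqrt n$ to the norm. Therefore
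$$\|r^\infty\|\ge c\sigma\sqrt n,\qquad\|q^k\|\le\|r^k\|\le\sigma K.$$

*Interpolation.* For $k\in\{1,2,\dots,\infty\}$, with $z^\infty=q^\infty=0$, take the triples
$$\big(z^k,\ Az^k,\ f_0(z^k)\big),\qquad\big(s^k,\ Az^k+q^k,\ f_0(z^k)+\langle Az^k+\tfrac12q^k,r^k\rangle\big).$$
For the two triples with the same index, (C.6) is (C.8). Triples with index greater than $K$ come from $f_0$, so they satisfy (C.6) among themselves.

It remains to consider indices $j\ne k$ with $\min\{j,k\}\le K$. The last coordinates of $z^j$ and $z^k$ differ by at least $c2^{-n}/\sqrt n$. For the unperturbed triples, the left side of (C.6) is therefore
$$\tfrac12\langle z^j-z^k,(A-A^2)(z^j-z^k)\rangle\ge c2^{-4n}.$$
When $\sigma K\le1$, the perturbations change it by at most $C\sigma K$. So (C.6) holds whenever $\sigma2^{5n}\le c$. Let $n$ be the largest such integer. Then $n=\Theta(\log(1/\sigma))$.

Choose $m\ge K$ with $\|z^m\|\le\|r^\infty\|/4$, and interpolate the triples with indices in $\{1,\dots,m,\infty\}$. Both $0$ and $r^\infty$ minimize the resulting function, so $D\le1$. Continue both runs exactly after step $m$. By (4.3), their limits lie within $\|z^m\|$ of $0$ and $r^\infty$, respectively. The drift is at least $\|r^\infty\|/2$. □

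## D Other server updates

**Proof of Proposition 3.4.** *(i)* The test gives $\|\varepsilon\|\le\sigma(\|s-y\|+\|\varepsilon\|)$. Hence $\|\varepsilon\|\le\eta\|s-y\|$, where now $\eta<1$. Applying (B.3) with $z=s^\star\in\operatorname{zer}T$ gives
$$\|s^{k+1}-s^\star\|^2\le\|s^k-s^\star\|^2-(1-\eta^2)\|s^k-y^k\|^2.$$
Convergence follows as in Lemma 4.1, and
$$\sum_k\|\varepsilon^k\|^2\le\frac{\eta^2}{1-\eta^2}D^2=\frac{\sigma^2}{1-2\sigma}D^2.$$
Applying (B.3) with $z=z^k$ gives $\|s^{k+1}-z^{k+1}\|^2\le\|s^k-z^k\|^2+\|\varepsilon^k\|^2$. Summing proves the upper bound.

For the lower bound, take one client with $F(x)=Lx_+$ on $\mathbb R$, and let $G=0$, $\gamma=1$ and $s^0=1$. Then $D=1$ and the exact limit is $0$. The reply $\bar x=1/(1+L(1-\sigma))$ has $\varepsilon=-\sigma v$ and leads to
$$s^1=\frac{1-L\sigma}{1+L(1-\sigma)}.$$
This is a solution when $L>1/\sigma$, and it tends to $-\sigma/(1-\sigma)$ as $L\to\infty$.

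*(ii)* Take one client with the quadratic $f_0$ and the starting point $z^0$ from the proof of Theorem 6.2, now with arbitrary $n$. Then $D=1$, and the FedDR update is $s^{k+1}=\bar x^k$. The replies
$$\bar x^k=(I+A)^{-1}s^k+\sigma\|Az^{k+1}\|e_0$$
satisfy $\|\varepsilon^k\|=\sigma\|v^k\|$. Their limit is $\sigma\sum_{k\ge1}\|Az^k\|\,e_0$, whereas the exact limit is $0$. Summing (C.7) over the blocks $2^i<k\le2^{i+1}$ shows that the drift is at least $\sigma\exp(-2)\sqrt n$, which is unbounded in $n$. □
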